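\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\U}{\mathcal U}
\newcommand{\calO}{\mathcal O}

\title{Bandwidth versus rank in spectral divide-and-conquer for banded matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral divide-and-conquer method of \v{S}u\v{s}njara and Kressner starts from a banded matrix, but its subproblems are only HODLR matrices. We ask whether a better HODLR basis of the invariant subspace would keep them banded, and determine the price. For an $n\times n$ matrix of bandwidth $b$, subproblems of bandwidth $w$ can always be obtained with bases of HODLR rank $bn/w$, up to logarithmic factors, and there are matrices for which this rank is necessary. For the $(1,2,1)$ matrix the optimal rank is of order $n/w^2$ for all $w\le n^{1/3}/\log n$. Thus no choice of basis gives both narrow bands and low ranks. If the band is given up, the same construction keeps the ranks within logarithmic factors of $b$ at every depth of the recursion.
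\end{abstract}

\section{Introduction}

Given a symmetric matrix $A\in\R^{n\times n}$ of bandwidth $b$ and the invariant subspace $\V$ belonging to its eigenvalues on one side of a shift, we study the compressions
\begin{equation}\label{eq:B}
B=Q^TAQ,\qquad Q^TQ=I,\qquad \operatorname{Range}(Q)=\V.
\end{equation}
Forming $B$ is the divide step of spectral divide-and-conquer (D\&C)~\cite{NH}. The basis $Q$ is determined only up to an orthogonal factor, and the structure of $B$ depends on how this freedom is used.

\v{S}u\v{s}njara and Kressner~\cite{SK} use it to make $Q$ a HODLR (hierarchically off-diagonal low-rank) matrix. In return, the band is lost after one step. This has practical consequences: their iteration for the spectral projector copes with relative gaps of order $10^{-16}$ on banded matrices, while its variant for HODLR matrices needs gaps of about $10^{-8}$. Some bases do preserve the band, the eigenvectors being an extreme case. It is therefore natural to ask how small the HODLR rank $k$ of $Q$ and the bandwidth $w$ of $B$ can be \emph{simultaneously}.

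In this paper we answer this question in the worst case, up to logarithmic factors. Let $g$ be the distance of the shift from the spectrum and $\epsilon$ the truncation tolerance, both relative to $\|A\|_2$. For every $b\le w\le n$ there is a basis with
\[
k=\calO\Big(\frac{bn}{w}\,\log\frac1g\,\log\frac n\epsilon\Big)
\]
(Theorem~\ref{thm:upper}). Conversely, $k\ge c\,bn/w$ is necessary for an explicit family of matrices with polynomially small $g$ and $\epsilon$ (Theorem~\ref{thm:lower}). The $(1,2,1)$ Toeplitz matrix, split in the middle of its spectrum, obeys a different law. Every basis has $k\ge cn/w^2$ when $w\le c\sqrt n$, and a rational Krylov basis attains this order for $w\le n^{1/3}/\log n$ (Theorems~\ref{thm:tlower} and~\ref{thm:tupper}). A divide step that stores $Q$ in the HODLR format and $B$ as a band therefore needs memory of order $n^{3/2}$ for the worst tridiagonal matrices and $n^{4/3}$ for the $(1,2,1)$ matrix. Both exponents are sharp.

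Existing a priori bounds concern mainly the spectral projector. Its entries decay on the length scale $b/g$~\cite{BBR}, and its off-diagonal blocks have numerical rank $\calO(b\log(1/g)\log(1/\epsilon))$~\cite{KS}. The decay underlies the construction of localized bases~\cite{DLY,Kiv} and is related to the localization exploited by the recent eigensolver~\cite{HNP}, but it gives no information once $g\lesssim b/n$. The fast Cuppen-type methods~\cite{OX,VXCB} split the index set instead of the spectrum, and our lower bounds do not apply to them.

The closest works are~\cite{KS,SK}, and we go beyond them in three respects. First, we control the bandwidth of $B$ together with the rank of $Q$. Second, we prove lower bounds valid for all bases; we know of no earlier result of this kind. Third, the complexity analysis in~\cite{SK} takes as given a bound on the ranks met during the recursion. For our bases we prove such a bound on all orthogonal factors, subproblems and projectors, and it does not depend on the depth (Corollary~\ref{cor:rec}). Our upper bounds are existence results; we do not claim a fast algorithm for computing these bases.

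Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:upper} constructs bases for general banded matrices, and section~\ref{sec:lower} shows that they are nearly optimal. Section~\ref{sec:toeplitz} treats the $(1,2,1)$ matrix.

\section{The divide step in the HODLR format}\label{sec:setting}

Throughout, $n\ge2$ and $\|\cdot\|$ is the $2$-norm. The letters $c,C$ denote positive absolute constants that may change from line to line, and the constants in $\calO(\cdot)$ are absolute. A subspace is denoted by a calligraphic letter and its orthogonal projector by the same Roman letter, except that the projector onto $\V$ is $\Pi$. We write $P_j$ for the projector onto the first $j$ coordinates, of whichever size fits, and $[X,Y]=XY-YX$.

\subsection{Bandwidth of the subproblem}

A matrix is $w$-banded if its entries vanish at distance more than $w$ from the diagonal. We say that $B$ has \emph{bandwidth at most $w$ at tolerance $\epsilon$} if $\|B-\tilde B\|\le\epsilon$ for a symmetric $w$-banded $\tilde B$.

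\begin{example}\label{ex:gs}\rm
Apply Gram--Schmidt to the columns of $\Pi$ from left to right, skipping dependent ones. The spaces $\E_j=\operatorname{Range}(\Pi P_j)$ grow by at most one dimension at a time, and $A\E_j\subset\E_{j+b}$ because $A$ commutes with $\Pi$. Hence $B$ is exactly $b$-banded. The leading columns of $\Pi$ were found in~\cite{SK} to be very ill conditioned. Theorem~\ref{thm:tlower} shows that higher precision would not rescue this basis: for the $(1,2,1)$ matrix its HODLR rank is of order $n$.
\end{example}

\subsection{HODLR rank and cut rank}

We call a matrix \emph{$(k,\eta)$-small} if it is the sum of a matrix of rank at most $k$ and a matrix of norm at most $\eta$. Both parameters add when matrices are added.

A HODLR partition splits a rectangular matrix into $2\times2$ blocks and continues recursively on the two diagonal blocks. As in~\cite{SK}, the matrix has \emph{HODLR rank at most $k$ at tolerance $\epsilon$} if all off-diagonal blocks are $(k,\epsilon)$-small. Our lower bounds use only the first two levels. We assume that each of the four row blocks on the second level has at least $n/5$ rows, and we allow any column partition.

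Our upper bounds establish a stronger property. A matrix $Q\in\R^{n\times\nu}$ has \emph{cut rank at most $k$ at tolerance $\epsilon$} if there are integers $0=\pi(0)\le\pi(1)\le\dots\le\pi(n)=\nu$ such that
\[
P_jQ-QP_{\pi(j)}\quad\text{is $(k,\epsilon)$-small for all } j.
\]
Up to a sign, this matrix consists of the two off-diagonal blocks of $Q$ at the cut $(j,\pi(j))$. So $Q$ has HODLR rank at most $k$ for every row partition, if the columns are partitioned by $\pi$. If $Q^TQ=I$ and $\epsilon\le1/4$, subtracting the relations for $j<j'$ and comparing ranks gives
\begin{equation}\label{eq:jump}
\pi(j')-\pi(j)\le j'-j+2k.
\end{equation}
In particular, the dense diagonal blocks remain small.

We will use two elementary facts. The first concerns nearly nested subspaces. If $\|(I-G)E\|\le\eta<1$, then $\mathcal G'=G\E$ has the dimension of $\E$ and $G'E=GE$. For subspaces of equal dimension $\|E-G'\|=\|(I-G')E\|$, so
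\begin{equation}\label{eq:nested}
\|E-G'\|=\|(I-G)E\|,\qquad G-E\ \text{ is $(\dim\mathcal G-\dim\E,\eta)$-small}.
\end{equation}
The second concerns a subspace $\U\subset\R^n$, an index $j$ and $0<\eta<1/2$. Split $\U=\mathcal L\oplus\mathcal K\oplus\mathcal R$ according to whether the eigenvalues of $UP_jU$ on $\U$ lie in $[1-\eta^2,1]$, $(\eta^2,1-\eta^2)$ or $[0,\eta^2]$. Then $\|(I-P_j)L\|\le\eta$ and $\|P_jR\|\le\eta$, whence
\begin{equation}\label{eq:split}
L-P_jU\quad\text{and}\quad L+K-P_jU\quad\text{are $(\dim\mathcal K,2\eta)$-small}.
\end{equation}
We call this the $\eta$-splitting of $\U$ at $j$.

\section{Construction of invariant subspace bases}\label{sec:upper}

In this section $A$ is symmetric and $b$-banded, with $b\ge1$ and $\|A\|\le1$. To cover all subproblems of the recursion, we let $\V$ belong to the eigenvalues in an interval $(\alpha,\beta)\subset[-2,2]$ whose endpoints are at distance at least $g\in(0,1/2]$ from the spectrum. We write $M_j$ for the restriction of $\Pi P_j\Pi$ to $\V$.

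\subsection{Eigenvalues at a cut}

We need to know that $M_j$ has few eigenvalues on \emph{every} scale, including scales far below the truncation tolerance. This follows from the displacement rank argument of Beckermann and Townsend~\cite{BT}, which we spell out for our situation.

\begin{lemma}\label{lem:window}
Let $0<\delta\le1/4$ and $r=2b\lceil\log_2(3/g)\rceil\lceil\log_2(1/\delta)\rceil$. For every $j$, each of the intervals $(\delta^2,1-\delta^2)$ and $(\delta^{2i+2},\delta^{2i}]$, $i\ge1$, contains at most $r$ eigenvalues of $M_j$.
\end{lemma}

\begin{proof}
Regard $Z=(I-\Pi)P_j\Pi$ as a map from $\V$ to $\V^\perp$, and let $A_1,A_2$ be the restrictions of $A$ to $\V,\V^\perp$. Since $\rank[A,P_j]\le2b$, also $\rank(A_2Z-ZA_1)\le2b$. For linear polynomials $p,q$, the matrix $p(A_2)Zq(A_1)-q(A_2)Zp(A_1)$ is a multiple of $A_2Z-ZA_1$. Hence, for $\rho=p/q$, the matrix $\rho(A_2)^{-1}Z\rho(A_1)$ differs from $Z$ by rank at most $2b$. It satisfies the same displacement rank bound, so the step can be repeated.

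We perform $s=\lceil\log_2(3/g)\rceil$ steps with
\[
\rho_l(x)=\frac{y(x)-a_l}{y(x)+a_l},\qquad y(x)=\frac{x-\alpha}{\beta-x},\qquad a_l=\frac{4^l g}{6},\qquad l=1,\dots,s.
\]
The values of $y$ on the spectrum of $A_1$, and of $-y$ on that of $A_2$, lie in $[g/3,3/g]$. This interval is covered by the intervals $[a_l/2,2a_l]$. Thus $\rho=\rho_1\cdots\rho_s$ satisfies $\|\rho(A_1)\|\le1/3$ and $\|\rho(A_2)^{-1}\|\le1/3$, and $\sigma_{i+2bs}(Z)\le\sigma_i(Z)/9$ for all $i$. Iterating gives $\sigma_{i+r}(Z)\le\delta^3\sigma_i(Z)$, so no interval $(\delta^3\tau,\tau]$ contains more than $r$ singular values.

Finally, $Z^TZ=M_j-M_j^2$, and $\xi\mapsto\sqrt{\xi(1-\xi)}$ maps the intervals of the lemma into $(\delta^3,1]$ and $(\delta^{i+3},\delta^i]$, respectively.
\end{proof}

\subsection{From a chain of subspaces to a basis}

The next lemma analyzes a basis of the type used in~\cite{DLY,SK}, namely orthonormalized columns of a projector. We select the columns by maximal volume~\cite{GTZ}.

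\begin{lemma}\label{lem:select}
Every subspace $\U\subset\R^n$ has a chain $\{0\}=\mathcal G_0\subset\mathcal G_1\subset\dots\subset\mathcal G_n=\U$ with the following property. Whenever $[P_j,U]$ is $(k,\eta)$-small, with $\eta>0$, the matrix $G_j-P_jU$ is $(2k,6n\eta)$-small.
\end{lemma}

\begin{proof}
Let $W$ be an orthonormal basis of $\U$, and let $S$ maximize $|\det W(S,:)|$. By Cramer's rule the entries of $WW(S,:)^{-1}$ are bounded by one, so $\|W(S,:)^{-1}\|\le n$. Thus every $v\in\U$ is $Uu$ for a unique $u$ supported on $S$, and $\|u\|\le n\|v\|$. Let $\mathcal G_j$ and $\mathcal G_j'$ be spanned by the columns of $U$ with indices in $S\cap[1,j]$ and $S\cap(j,n]$. Their dimensions add up to $\dim\U$.

The claim is trivial if $n\eta\ge1/3$. Otherwise take the $2\eta$-splitting of $\U$ at $j$. Since $(I-U)P_jU=[P_j,U]U$, all but $k$ eigenvalues $\xi$ of $UP_jU$ satisfy $\xi(1-\xi)\le\eta^2$. Hence $\dim\mathcal K\le k$. For $v=Uu\in\mathcal G_j$ we have $\|Rv\|=\|RP_ju\|\le2n\eta\|v\|$. In the same way $\|Lv\|\le2n\eta\|v\|$ for $v\in\mathcal G_j'$. Therefore $\mathcal G_j'\cap\mathcal L=\{0\}$, which implies $\dim\mathcal G_j\ge\dim\mathcal L$. By~\eqref{eq:nested}, $L+K-G_j$ is $(k,2n\eta)$-small. Now use~\eqref{eq:split}.
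\end{proof}

Both of our constructions will produce a coarse chain whose members nearly contain the leading columns of $\Pi$ and are not much larger than necessary. The following lemma turns such a chain into a basis.

\begin{lemma}\label{lem:chain}
Let $0<\eta\le1/(2n)$, and suppose that each $M_j$ has at most $r$ eigenvalues in $(\eta^2,1-\eta^2)$. Let $\{0\}=\E_0\subset\dots\subset\E_t=\V$ and $0=x_0\le\dots\le x_t=n$ satisfy
\[
\|(I-E_i)\Pi P_{x_i}\|\le\eta,\qquad \dim\E_i\le\trace M_{x_i}+d\qquad\text{for all } i,
\]
where $d\ge0$. Then $\V$ has an orthonormal basis of cut rank at most $C(d+r+1)$ at tolerance $Cn\eta$ whose first $\dim\E_i$ columns span $\E_i$ for every $i$.
\end{lemma}

\begin{proof}
Write $X\approx Y$ if $X-Y$ is $(C(d+r+1),C\eta)$-small. For the $\eta$-splitting of $\V$ at any $j$, we have $L\approx P_j\Pi$ by~\eqref{eq:split}. Transposing shows that $P_j\Pi\approx\Pi P_j$. For $j=x_i$ we have in addition $\trace M_j\le\dim\mathcal L+r+1$ and
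\[
\|(I-E_i)L\|\le\|(I-E_i)\Pi P_jL\|+\|(I-P_j)L\|\le2\eta.
\]
Hence $E_i\approx L\approx P_{x_i}\Pi$ by~\eqref{eq:nested}.

It follows that the projector $U_i=E_i-E_{i-1}$ satisfies $U_i\approx(P_{x_i}-P_{x_{i-1}})\Pi$, and so $[P_j,U_i]\approx0$ for all $j$. Lemma~\ref{lem:select} gives a chain $\mathcal G_{i,j}$ in its range. Choose orthonormal bases adapted to these chains and concatenate them to form $Q$. For $0<j<n$, let $i$ be determined by $x_{i-1}<j\le x_i$, and put $\pi(j)=\dim\E_{i-1}+\dim\mathcal G_{i,j}$. This is nondecreasing in $j$. Up to a $(C(d+r+1),Cn\eta)$-small matrix, $QP_{\pi(j)}Q^T=E_{i-1}+G_{i,j}$ equals
\[
P_{x_{i-1}}\Pi+P_j(P_{x_i}-P_{x_{i-1}})\Pi=P_j\Pi.
\]
Multiplying by $Q$ from the right completes the proof.
\end{proof}

\subsection{Bases with prescribed bandwidth}

Keeping every direction of $\Pi P_j$, as in Example~\ref{ex:gs}, preserves the band. Discarding the directions below a fixed threshold keeps the ranks low. We interpolate between the two by letting the threshold \emph{decrease geometrically} along the matrix. Each decrease makes room for one multiplication by $A$, and by Lemma~\ref{lem:window} it costs at most $r$ dimensions.

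\begin{theorem}\label{thm:upper}
Let $0<\epsilon\le1/4$ and $w\ge1$. Then $\V$ has an orthonormal basis $Q$ such that, at tolerance $\epsilon$, the matrix $Q^TAQ$ has bandwidth at most $w$ and $Q$ has cut rank at most
\begin{equation}\label{eq:k}
k=C\,b\Big(1+\frac nw\Big)\log\frac1g\,\log\frac n\epsilon .
\end{equation}
\end{theorem}

\begin{proof}
Let $\delta=c\epsilon/n^2$ with $c$ sufficiently small, and let $r$ be as in Lemma~\ref{lem:window}. If $w<8r$, we take a basis of eigenvectors, whose cut rank is at most $n\le8rn/w$. Otherwise put $h=\lfloor w/4\rfloor\ge2r\ge b$, $t=\lceil n/h\rceil$ and $x_i=\min\{ih,n\}$. Let $\U_i$ be spanned by the eigenvectors of $M_{x_i}$ with eigenvalues greater than $\delta^{2i}$. Then $\U_0=\{0\}$, $\U_t=\V$ and
\begin{equation}\label{eq:contain}
\|(I-U_i)\Pi P_{x_i}\|\le\delta^i .
\end{equation}
Every $v\in\U_i$ can be written as $v=\Pi u$ with $u=P_{x_i}M_{x_i}^\dagger v$, and $\|u\|\le\delta^{-i}\|v\|$. Both $u$ and $Au$ are supported on the first $x_{i+1}$ coordinates, and $Av=\Pi Au$. Applying~\eqref{eq:contain} with $i+1$ gives
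\begin{equation}\label{eq:step}
\|(I-U_{i+1})U_i\|\le\delta,\qquad\|(I-U_{i+1})AU_i\|\le\delta .
\end{equation}
Since $M_{x_{i+1}}-M_{x_i}$ has rank at most $h$, interlacing and Lemma~\ref{lem:window} yield
\begin{equation}\label{eq:dims}
\dim\U_{i+1}-\dim\U_i\le h+r,\qquad\dim\U_i\le\trace M_{x_i}+1+ir .
\end{equation}
For the second bound, note that at most $\trace M_{x_i}+n\delta^2$ eigenvalues lie in $[1-\delta^2,1]$, and the others counted by $\dim\U_i$ lie in $i$ intervals of the lemma.

To make the spaces exactly nested, set $\E_t=\V$ and $\E_i=E_{i+1}\U_i$ for $i=t-1,\dots,0$. By~\eqref{eq:nested},~\eqref{eq:step} and induction, $\dim\E_i=\dim\U_i$ and $\|E_i-U_i\|\le(t-i)\delta$. Lemma~\ref{lem:chain} applies with $\eta=(t+1)\delta$ and $d=tr+1$. It gives a basis $Q$ of cut rank $\calO(tr)$ at tolerance $Cn^2\delta\le\epsilon$, which is~\eqref{eq:k}.

Partition $B=Q^TAQ$ according to the chain. By~\eqref{eq:step}, $\|(I-E_{i+1})AE_i\|\le(2t+1)\delta$. This bounds the part of each block column below the first block subdiagonal. Deleting these parts and their transposes changes $B$ by at most $2t(2t+1)\delta\le\epsilon$. What remains is block tridiagonal, and by~\eqref{eq:dims} its bandwidth is less than $2(h+r)\le w$.
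\end{proof}

\subsection{Ranks along the recursion}

Applying Theorem~\ref{thm:upper} to a subproblem, and again to its subproblems, would multiply the bounds. This is avoided by applying it to the original matrix each time.

\begin{corollary}\label{cor:rec}
Consider spectral D\&C with shifts in $[-1,1]$ at distance at least $g$ from the spectrum of $A$. Let $w\ge b$ and let $k$ be given by~\eqref{eq:k}. The bases can be chosen so that, at tolerance $4\epsilon$ and at every depth, all subproblems have bandwidth at most $w$, and all orthonormal factors, subproblems and spectral projectors of the divide steps have cut rank $\calO(k)$.
\end{corollary}

\begin{proof}
Every node of the recursion corresponds to an invariant subspace of $A$ of the kind considered above. Take the basis from Theorem~\ref{thm:upper} for each node, and $I$ for the root. Let $Q,\pi$ belong to a node and $Q',\pi'$ to one of its children. The factor $H=Q^TQ'$ has orthonormal columns and transforms $Q^TAQ$ into $Q'^TAQ'$. With $\Delta=P_jQ-QP_{\pi(j)}$ and $\Delta'=P_jQ'-Q'P_{\pi'(j)}$, we have
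\[
P_{\pi(j)}H-HP_{\pi'(j)}=Q^T\Delta'-\Delta^TQ',\qquad
[P_{\pi(j)},Q^TXQ]=Q^T[P_j,X]Q-\Delta^TXQ+Q^TX\Delta
\]
for any $X$. For $X=A$, the commutator $[P_j,X]$ has rank at most $2b$. For $X=Q'Q'^T$, it equals $\Delta'Q'^T-Q'\Delta'^T$. So all three matrices have $(\calO(k),4\epsilon)$-small cuts at the row indices $\pi(j)$. By~\eqref{eq:jump}, every row index is within $2k$ of the last $\pi(j)$ not exceeding it. Moving a cut that far changes the rank by $\calO(k)$.
\end{proof}

For $w=n$ the bandwidth condition is void, and all these ranks are $\calO(b\log(1/g)\log(n/\epsilon))$. This is essentially the bound known from~\cite{KS} for the first projector alone.

\section{Lower bounds}\label{sec:lower}

\subsection{An obstruction from polynomials}

If $B$ is banded, then low-degree polynomials in $B$ have a zero corner, as in the classical decay bounds~\cite{DMS}. If $Q$ is also HODLR, the corner of $p(A)\Pi=Qp(B)Q^T$ has low rank. The point is that $p$ needs to be small only on the spectrum of $B$. Such a polynomial can reverse the order of the coordinates on a large subspace at a surprisingly low degree.

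\begin{lemma}\label{lem:obstruction}
Let $Q$ and $B$ be as in~\eqref{eq:B}, with HODLR rank at most $k$ and bandwidth at most $w$ at tolerance $\epsilon\le10^{-3}$. Let $F$ be a symmetric permutation matrix that exchanges the first $q\le n/5$ coordinates with the last $q$. Suppose that:
\begin{enumerate}
\item[(i)] any $2n/5$ or more consecutive diagonal entries of $\Pi$ sum to at least $n/6$;
\item[(ii)] $v_1,\dots,v_r\in\V$ are orthonormal, with $Fv_l=\theta_lv_l$, $\theta_l=\pm1$, and $\|P_qv_l\|^2\ge1/25$;
\item[(iii)] a real polynomial $p$ satisfies $w\deg p\le n/10$ and $\|p(A)\Pi-Y\|\le1/100$, where $Y=\sum_l\theta_lv_lv_l^T$;
\item[(iv)] on the $\epsilon$-neighborhood of the spectrum of $B$, $p$ has a Lipschitz constant $\Lambda$ with $\Lambda\sqrt n\,\epsilon\le1/200$.
\end{enumerate}
Then $k\ge r/200$.
\end{lemma}

\begin{proof}
We may assume $k\le n/100$. Let $I_1,\dots,I_4$ and $J_1,\dots,J_4$ be the row and column blocks on the second level. Each $Q(I_i,J_j)$ with $i\ne j$ is $(k,\epsilon)$-small and has norm at most one. By (i),
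\[
n/6\le\|Q(I_2\cup I_3,:)\|_F^2\le|J_2|+|J_3|+4(k+n\epsilon^2),
\]
so $|J_2|+|J_3|>n/10$. For the $w$-banded approximation $\tilde B$ of $B$, this gives $p(\tilde B)(J_4,J_1)=0$.

For eigenpairs $(\lambda,u)$ of $B$ and $(\tilde\lambda,\tilde u)$ of $\tilde B$, we have $u^T(p(B)-p(\tilde B))\tilde u=(p(\lambda)-p(\tilde\lambda))u^T\tilde u$ and $u^T(B-\tilde B)\tilde u=(\lambda-\tilde\lambda)u^T\tilde u$. Hence (iv) implies
\[
\|p(B)(J_4,J_1)\|\le\|p(B)-p(\tilde B)\|_F\le\Lambda\|B-\tilde B\|_F\le1/200.
\]
The part of $Q(I_1,:)$ outside the columns $J_1$ is $(2k,2\epsilon)$-small, and so is the part of $Q(I_4,:)$ outside $J_4$. Since $\|p(B)\|\le1.01$, the corner $Q(I_4,:)p(B)Q(I_1,:)^T$ of $p(A)\Pi$ is $(4k,1/100)$-small. By (iii), $Y(I_4,I_1)$ is $(4k,1/50)$-small.

On the other hand, $P_qFYP_q=\sum_lP_qv_lv_l^TP_q$ is, apart from zeros and a row permutation, a submatrix of $Y(I_4,I_1)$. It is positive semidefinite with rank at most $r$, norm at most one and trace at least $r/25$. Therefore $r/25\le4k+r/50$.
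\end{proof}

To construct $p$ we use three classical facts~\cite{DL}. By Jackson's theorem, a function with Lipschitz constant $\Lambda$ on $[-1,1]$, or on the circle, is within $C\Lambda/d$ of an algebraic, or trigonometric, polynomial of degree $d$. The polynomial can be taken even if the function is even. If $\deg p\le d$ and $|p|\le1$ on $[-1,1]$, then $|p'|\le d^2$ there (Markov), and $|p(z)|\le|z+\sqrt{z^2-1}|^d$ for complex $z$, with the branch of larger modulus (Bernstein).

\subsection{A worst-case matrix}

Let $T_m$ be the $m\times m$ tridiagonal matrix with zero diagonal and off-diagonal entries $1/2$, and let $F_m$ reverse the order of the coordinates. With $N=m+1$, the eigenpairs of $T_m$ are
\begin{equation}\label{eq:sine}
\cos\frac{j\pi}N,\qquad \varphi_j(x)=\sqrt{\frac2N}\,\sin\frac{j\pi x}N,\qquad j,x=1,\dots,m,
\end{equation}
and $F_m\varphi_j=(-1)^{j-1}\varphi_j$. Let $D=\diag(1,-1,1,\dots)$. The following matrix is $b$-banded and has two tight clusters of eigenvalues, near $\pm1$. We place the shift just inside the upper one.

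\begin{theorem}\label{thm:lower}
Let $m\ge C$ be odd, $b\ge1$, $n=mb$ and $A=(D+m^{-1}T_m)\otimes I_b$. For every $b\le w\le cn$ there is a shift $\mu$, at distance at least $cm^{-4}$ from the spectrum, with the following properties. The subspace $\V$ belonging to the eigenvalues below $\mu$ has dimension between $0.49n$ and $0.51n$. If $Q$ is any orthonormal basis of $\V$ for which $Q^TAQ$ has bandwidth at most $w$ at tolerance $\epsilon\le n^{-5}$, then its HODLR rank at that tolerance is at least $c\,bn/w$.
\end{theorem}

\begin{proof}
Put $\gamma=1/m$, $T=T_m$ and $A_0=D+\gamma T$. Since $DT=-TD$, we have $A_0^2=I+\gamma^2T^2$. So $\operatorname{sign}(A_0)=D+\calO(\gamma)$, and $A_0$ has $N/2$ positive and $N/2-1$ negative eigenvalues. The negative ones lie in $[-1-\gamma^2/2,-1]$.

For $0\le l<N/2$, let $s_l=\sin(l\pi/N)$, and let $u_l$ be the unit vector proportional to $(I+D)\varphi_{N/2-l}$. Its entries are proportional to $\pm\cos(l\pi x/N)$ at odd $x$ and vanish at even $x$. We have $Du_l=u_l$ and $T^2u_l=s_l^2u_l$. Therefore the positive eigenvalues of $A_0$ are $\lambda_l=(1+\gamma^2s_l^2)^{1/2}$, with unit eigenvectors $z_l$ proportional to $(A_0+\lambda_lI)u_l$. In particular, $\|z_l-u_l\|=\calO(\gamma)$. As $F_m$ commutes with $D$ and $T$, we have $F_mz_l=\theta_lz_l$ with $\theta_l=\pm1$.

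Let $r=\lfloor c_0n/w\rfloor$ for a small constant $c_0\le1/100$, so that $1\le r\le c_0m$. Let $\mu=(\lambda_{r-1}+\lambda_r)/2$. The claims about the gap and the dimension follow. We apply Lemma~\ref{lem:obstruction} to the $rb$ vectors $z_l\otimes e_a$, $0\le l<r$, $1\le a\le b$, with $F=F_m\otimes I_b$ and $q=b\lfloor m/5\rfloor$.

Condition (i) holds because $\Pi_{ii}\ge1-\calO(\gamma)$ wherever $A_{ii}=-1$. For (ii), let $h$ be the number of odd integers up to $m/5$. For $0<\tau\le\pi/8$,
\[
\sum_{i=1}^h\cos^2((2i-1)\tau)=\frac h2+\frac{\sin4h\tau}{4\sin2\tau}\ge\frac h4,
\]
since either $4h\tau\le\pi$ or $\sin2\tau\ge1/h$. The lower bound also holds for $\tau=0$. Hence $\|P_{\lfloor m/5\rfloor}u_l\|^2\ge h/(2N)=1/20-\calO(\gamma)$, which gives (ii).

The points $s_l/s_r\in[0,1)$, $0\le l<r$, are at least $c/r$ apart. We apply Jackson's theorem to an even piecewise linear function, bounded by one, that takes the values $\theta_l$ there. This gives a polynomial $p_0$ of degree at most $d=\lceil Cr\rceil$ with $|p_0|\le2$ on $[0,1]$ and $|p_0(s_l^2/s_r^2)-\theta_l|\le1/200$. Define
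\[
p(\lambda)=p_0(t(\lambda))\Big(\frac{1+\lambda}2\Big)^{2d+1},\qquad t(\lambda)=\frac{\lambda^2-1}{\gamma^2s_r^2}.
\]
Then $\deg p=\calO(r)$, so $w\deg p\le n/10$ if $c_0$ is small.

On the complex disk $|\lambda+1|\le2\gamma^2$ we have $|t|\le Cm^2$. Bernstein's bound gives $|p|\le2(Cm^2)^dm^{-4d-2}\le2m^{-2}$ there. By Cauchy's estimate, $|p'|\le2$ for $|\lambda+1|\le\gamma^2$.

On $[1-\epsilon,\lambda_r]$, the second factor of $p$ is $1+\calO(1/m)$ and has derivative $\calO(d)$. Together with the bound on the disk, this proves (iii). On the same interval, $|t'|\le Cm^4/r^2$ and hence $t\in[-d^{-2},1]$. By the bounds of Bernstein and Markov, $p_0=\calO(1)$ and $p_0'=\calO(d^2)$ on $[-d^{-2},1]$. Thus $p'=\calO(m^4)$ on $[1-\epsilon,\lambda_r]$. Difference quotients between the two clusters are $\calO(1)$. So $\Lambda=\calO(m^4)$, and (iv) holds. The lemma gives $k\ge rb/200\ge c\,bn/w$.
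\end{proof}

For the scaled matrix $A/2$ and $\epsilon=n^{-5}$, Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor $\calO(\log^2n)$. Choosing $w$ of order $\sqrt{bn}$ shows that the worst-case minimum of $k+w$ is $\sqrt{bn}$, up to logarithmic factors.

\section{The $(1,2,1)$ matrix}\label{sec:toeplitz}

The matrix in Theorem~\ref{thm:lower} was designed to be difficult. We now turn to the standard test matrix $2I+2T_n$, or equivalently to $A=T_n$, with $n$ even and $N=n+1$. Let $\V$ belong to the positive eigenvalues. The other half of the spectrum is covered as well, since $DT_nD=-T_n$. By~\eqref{eq:sine}, we may take $g=1/N$, and all diagonal entries of $\Pi$ equal $1/2$.

\subsection{Lower bound}

The shift creates a new endpoint of the spectrum, where the eigenvalues are evenly spaced. A polynomial of degree $d$ can separate about $d^2/n$ of them.

\begin{theorem}\label{thm:tlower}
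Let $n\ge C$ and $1\le w\le c\sqrt n$. If $Q$ is an orthonormal basis of $\V$ for which $Q^TT_nQ$ has bandwidth at most $w$ at tolerance $\epsilon\le n^{-3}$, then its HODLR rank at that tolerance is at least $cn/w^2$.
\end{theorem}

\begin{proof}
Let $r=\lfloor c_0n/w^2\rfloor\ge1$ with $c_0\le1/8$ small. We apply Lemma~\ref{lem:obstruction} with $F=F_n$, $q=\lfloor n/5\rfloor$ and $v_l=\varphi_{n/2+1-l}$, $1\le l\le r$. Condition (i) is clear. Condition (ii) follows from $\sum_{x\le q}\sin^2(x\tau)\ge q/2-1$ for $\tau\in[\pi/4,\pi/2]$.

The positive eigenvalues are $\lambda_l=\sin((2l-1)\pi/(2N))$, $1\le l\le n/2$. Write $\lambda=\sin^2(\psi/2)$ with $\psi\in[0,\pi]$. The first $r+1$ eigenvalues are at least $c/n$ apart and at most $Cr/n$ in size, while $d\lambda/d\psi\le\sqrt\lambda$. So the corresponding $\psi_l$ are at least $c/\sqrt{rn}$ apart. Hence there is an even periodic function, bounded by one and with Lipschitz constant $C\sqrt{rn}$, that equals $\theta_l$ at $\psi_l$ for $l\le r$ and vanishes on $[\psi_{r+1},\pi]$.

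Jackson's theorem approximates this function to within $1/100$ by a polynomial $p$ in $\lambda=(1-\cos\psi)/2$ of degree $d\le C\sqrt{rn}$. For small $c_0$ we have $wd\le n/10$, which gives (iii). The $\epsilon$-neighborhood of the positive eigenvalues lies in $[0,1]$, where $|p'|\le2.02\,d^2\le n^2$ by Markov's inequality. This gives (iv).
\end{proof}

\subsection{A rational Krylov basis}

Theorem~\ref{thm:upper} gives only $k\approx n/w$ for this matrix. To reach $n/w^2$ we use rational Krylov spaces in which the pole at infinity recurs regularly. Such spaces are known to give short recurrences~\cite{PR}. Our task is to place the remaining poles so that the spaces follow the columns of $\Pi$ while wasting few dimensions.

We have $\Pi e_x=f_x(T_n)\Pi e_1$, where $f_x(\cos\kappa)=\sin(x\kappa)/\sin\kappa$ is a Chebyshev polynomial of the second kind. We parametrize a neighborhood of $[0,1]$ by
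\[
z=\cos^2\frac\phi2=\frac{2+\zeta+\zeta^{-1}}4=\cos\kappa(\phi),\qquad\zeta=e^{\ii\phi},\qquad\kappa(\phi)=2\arcsin\frac{\sin(\phi/2)}{\sqrt2}.
\]
The function $\kappa$ is analytic in a strip around the real axis, and $\kappa'(s)=\cos(s/2)/\sqrt{1+\cos^2(s/2)}$. The mean of $|\kappa'|$ over $[-\pi,\pi]$ is $1/2$. From $|f_x(\cos\kappa)|\le xe^{x|\operatorname{Im}\kappa|}$ and Taylor expansion we get, for $x\le n$ and small $y>0$,
\begin{equation}\label{eq:growth}
|f_x(z)|\le n\exp\big(xy|\kappa'(s)|+Cny^3\big)\qquad\text{at }\zeta=e^{-y+\ii s}.
\end{equation}

The ideal density of poles is thus proportional to $|\kappa'|$. Placing one pole in $h$ at infinity forces the density to be at least of order $1/h$ everywhere. Since $\kappa'$ has a simple zero at $\pi$, meeting this constraint costs only $\calO(h^{-2})$ in total mass. The next lemma makes this precise.

\begin{lemma}\label{lem:poles}
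Let $9\le h\le n$ be odd and $y=c_0/(h\log h)$, with $c_0$ a sufficiently small constant. There are a number $\bar\omega$ with $\frac12\le\bar\omega\le\min\{1,\frac12+Ch^{-2}\}$ and nonreal points $\zeta_1,\zeta_2,\dots$ of modulus $e^{-y}$ such that
\[
\Theta_i(\zeta)=\zeta^i\prod_{j\le i(h-1)/2}\frac{(\zeta-\zeta_j)(\zeta-\bar\zeta_j)}{(1-\bar\zeta_j\zeta)(1-\zeta_j\zeta)}
\]
satisfies, for all real $s$ and all $0\le i\le n/h$,
\[
\log|\Theta_i(e^{-y+\ii s})|\le-\frac{ih}{\bar\omega}\,y\,|\kappa'(s)|+C\log^2n .
\]
\end{lemma}

\begin{proof}
Let $a=4/h$. Put $\omega=|\kappa'|$ where $|\kappa'|\ge a$, and $\omega=(\kappa'^2+a^2)/(2a)$ elsewhere. Then $\max\{|\kappa'|,a/2\}\le\omega\le1$. The modification takes place on an arc of length $\calO(a)$, so the mean $\bar\omega$ of $\omega$ has the stated size. The function $\omega$ is even, $2\pi$-periodic and $C^1$, and $\omega''$ has $L^1$-norm $\calO(1)$ and total variation $\calO(h)$. Its Fourier coefficients therefore satisfy $|\hat\omega_m|\le C\min\{|m|^{-2},h|m|^{-3}\}$, and $\sum_m|m\hat\omega_m|\le C\log h$.

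On the circle $|\zeta|=e^{-y}$, the Blaschke factor with zero $e^{-y+\ii s'}$ has modulus $e^{-G(s-s')}$, where
\[
G(s)=\frac12\log\Big(1+\frac{\sinh^2y}{\sin^2(s/2)}\Big)=y+\sum_{m\ne0}\frac{1-e^{-2|m|y}}{2|m|}\,e^{\ii ms}.
\]
Define $\sigma$ by $\hat\sigma_0=\bar\omega$ and $\hat\sigma_m=2|m|y\,\hat\omega_m/(1-e^{-2|m|y})$. Then $G*\sigma=y\omega$, where convolution is with respect to $ds/2\pi$. Since $1\le x/(1-e^{-x})\le1+x$ for $x>0$, we have $\|\sigma-\omega\|_\infty\le Cy\log h\le1/h$. Hence $1/h\le\sigma\le2$. It follows that
\[
\rho=\frac{h\sigma/\bar\omega-1}{h-1}
\]
is even, nonnegative, bounded by $5$ and of mean one. Moreover, $(h-1)\,G*\rho=y(h\omega/\bar\omega-1)$.

Let $s_1,s_2,\dots\in(0,\pi)$ be the images of the van der Corput sequence $\frac12,\frac14,\frac34,\dots$ under the quantile function of the density $\rho/\pi$ on $[0,\pi]$. Put $\zeta_j=e^{-y+\ii s_j}$. The discrepancy bound for this sequence and Koksma's inequality~\cite[Chapter~2]{KN} give
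\[
\Big|\sum_{j\le l}f(s_j)-\frac l\pi\int_0^\pi f\rho\Big|\le C\operatorname{Var}(f)\log n,\qquad l\le n.
\]
We apply this to $f(s')=\tilde G(s-s')+\tilde G(s+s')$, where $\tilde G=\min\{G,\log n\}$. Here $\operatorname{Var}(f)\le2\log n$. Also $\int(G-\tilde G)=\calO(1/n)$, because $G(s)\le\log(C/|s|)$ for $|s|\le\pi$. With $2l=i(h-1)$ we obtain
\[
\sum_{j\le l}\big(G(s-s_j)+G(s+s_j)\big)\ge iy\big(h\omega(s)/\bar\omega-1\big)-C\log^2n .
\]
The factor $\zeta^i$ contributes the missing term $iy$, and $\omega\ge|\kappa'|$.
\end{proof}

\begin{theorem}\label{thm:tupper}
Let $0<\epsilon\le1/4$ and $w\ge1$. Then $\V$ has an orthonormal basis $Q$ such that $Q^TT_nQ$ is exactly $w$-banded and the cut rank of $Q$ at tolerance $\epsilon$ is at most
\[
C\Big(\frac n{w^2}+w\log^3\frac n\epsilon\Big).
\]
\end{theorem}

\begin{proof}
If $w<17$ or $w>n$, a basis of eigenvectors will do. Otherwise let $h$ be the largest odd integer with $2h-1\le w$, and apply Lemma~\ref{lem:poles}. Put
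\[
m_0=\big\lceil C_1\big(ny^2+y^{-1}\log^2(n/\epsilon)\big)\big\rceil,\qquad x_i=\min\{n,\lfloor ih/\bar\omega\rfloor\},
\]
where $C_1$ is a large constant. Let $t$ be the first index with $x_t=n$. Let $q_i$ be the real monic polynomial of degree $i(h-1)$ whose zeros are the images in the $z$-plane of $\zeta_j,\bar\zeta_j$, $j\le i(h-1)/2$. These zeros are nonreal. Define
\[
\E_i=\{p(T_n)q_i(T_n)^{-1}\Pi e_1:\ p\text{ real},\ \deg p<m_0+ih\},\qquad i=0,\dots,t.
\]
Since $q_i$ divides $q_{i+1}$, we have $\E_i+T_n\E_i\subset\E_{i+1}$. The vector $\Pi e_1$ is cyclic on $\V$, so $\dim\E_i=\min\{m_0+ih,n/2\}$. In particular $\E_t=\V$, because $th\ge\bar\omega n\ge n/2$. We precede $\E_0$ by the polynomial Krylov spaces of smaller dimension, each paired with the position $0$. In any orthonormal basis adapted to the resulting chain, $Q^TT_nQ$ is block tridiagonal with blocks of size at most $h$. It is therefore $w$-banded.

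It remains to check the hypotheses of Lemma~\ref{lem:chain} with $\eta=c\epsilon/n$. Fix $i<t$, so that $ih\le n$, and let $\Theta=\zeta^{m_0}\Theta_i$. Since $\Theta(1/\zeta)=1/\Theta(\zeta)$, the function $\Phi=\Theta+1/\Theta$ is rational in $z$. It has the form $\Omega/q_i$ with $\deg\Omega=m_0+ih$. It vanishes only where $|\Theta|=1$, so all zeros of $\Omega$ lie in $[0,1]$. For $x\le x_i$, let $p$ interpolate $q_if_x$ at these zeros. Hermite's formula~\cite{Walsh} gives, for $z\in[0,1]$,
\[
f_x(z)-\frac{p(z)}{q_i(z)}=\frac1{2\pi\ii}\oint_\Gamma\frac{\Phi(z)}{\Phi(\xi)}\,\frac{f_x(\xi)}{\xi-z}\,d\xi ,
\]
where $\Gamma$ is the ellipse corresponding to $|\zeta|=e^{-y}$. The poles of $\Phi$ on $\Gamma$ are merely zeros of the integrand.

We have $|\Phi|\le2$ on $[0,1]$. On $\Gamma$ we have $|\Theta|\le e^{-m_0y}\le1/2$, and hence $|1/\Phi|\le2|\Theta|$. The distance from $\Gamma$ to $[0,1]$ is at least $y^2/4$. By~\eqref{eq:growth}, Lemma~\ref{lem:poles} and $x\le ih/\bar\omega$, the error is at most
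\[
Cny^{-2}\exp\big(Cny^3+C\log^2n-m_0y\big).
\]
As $y\ge c/n^2$, this is at most $\eta/\sqrt n$ when $C_1$ is large enough. Thus each of the first $x_i$ columns of $\Pi$ is within $\eta/\sqrt n$ of $\E_i$, and $\|(I-E_i)\Pi P_{x_i}\|\le\eta$.

Finally, $\trace M_{x_i}=x_i/2$ and
\[
\dim\E_i\le m_0+\bar\omega(x_i+1)\le x_i/2+m_0+Cn/h^2+1 .
\]
So Lemma~\ref{lem:chain} applies with $d=\calO(n/w^2+w\log^3(n/\epsilon))$. By Lemma~\ref{lem:window}, we may take $r=\calO(\log^2(n/\epsilon))$.
\end{proof}

For $\epsilon=n^{-3}$ and $w\le n^{1/3}/\log n$, Theorems~\ref{thm:tlower} and~\ref{thm:tupper} agree up to a constant factor. The minimum of $k+w$ over all bases lies between $cn^{1/3}$ and $Cn^{1/3}\log^2n$.

\section{Conclusion}

We have shown that the loss of the band in HODLR-based spectral D\&C cannot be repaired by a different choice of basis. In the worst case, the optimal rank for subproblems of bandwidth $w$ is $bn/w$, up to logarithmic factors. Even for the $(1,2,1)$ matrix, polylogarithmic rank forces a bandwidth close to $\sqrt n$ or larger. In contrast, low off-diagonal ranks can be maintained through the entire recursion. This supports the decision in~\cite{SK} to treat the subproblems as HODLR matrices.

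Three points remain open. For the $(1,2,1)$ matrix we have not determined the optimal rank when $w$ is much larger than $n^{1/3}$. Our lower bounds use the same ordering for the columns of $Q$ and for $B$, as~\eqref{eq:B} does, and do not cover subproblems that become banded only after a further permutation. Finally, Corollary~\ref{cor:rec} concerns the bases constructed here, not those computed by local pivoting in~\cite{SK}.

\end{document}
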